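\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\bar F}

\title{\bf Conditional Limits for Medium Size Jobs with Lognormal and Weibull Tails and Growing Comparison Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sojourn time of a job in a stationary M/G/1 queue on the event that exactly $k$ of the previous $m$ jobs are larger, with $k$ fixed. Jelenkovi\'c, Kang and Tan found its tail under processor sharing (PS), foreground background processor sharing (FBPS) and shortest remaining processing time first (SRPT), for fixed $m$ and job sizes of power law type. We obtain the exact tail at level $x$ for a class of smooth distributions that contains the lognormal and every Weibull of shape below one, for any $m$ that is small compared with the reciprocal hazard rate at $x$. Under SRPT an additional term appears, caused by a slightly larger job that has already received some service. For fixed $m\ge k\ge1$, this term dominates for all these Weibull distributions, and it dominates for a lognormal with parameter $\sigma$ exactly when $(k+1)\log 2\ge\sigma^2$.

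For intermediately regularly varying sizes, we show that the known formulas need only a finite mean and hold for all $m=o(x)$. For regularly varying sizes we also find the tail when $m$ is of order $x$, where the known formulas fail for every $k\ge1$, and when $m/x\to\infty$, where the three disciplines become equivalent.

\medskip
\noindent\textbf{Keywords}: M/G/1 queue, medium size jobs, conditional limits, processor sharing, foreground background processor sharing, shortest remaining processing time first, lognormal and Weibull tails
\end{abstract}

\section*{Introduction}

When job sizes follow a power law, the tail of the sojourn time does not distinguish between processor sharing (PS), foreground background processor sharing (FBPS) and shortest remaining processing time first (SRPT). Under each of them a large job is in effect served at the constant rate $1-\rho$, where $\rho$ is the load; see Zwart and Boxma (2000), N\'u\~nez-Queija (2002) and Guillemin et al.\ (2004). Later work extended this to other policies and systems; see Nuyens et al.\ (2008) and Scully et al.\ (2020), and Li et al.\ (2026) for several servers. For PS, Jelenkovi\'c and Mom\v{c}ilovi\'c (2003) showed that the approximation remains valid for a large class of tails heavier than $e^{-\sqrt x}$, including the lognormal, and that it fails for lighter tails.

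Jelenkovi\'c, Kang and Tan (2008) separated the disciplines by restricting attention to a job that is smaller than exactly $k$ of its $m$ predecessors. On this event the effective rate is $(1-\rho)/(k+1)$ under PS and FBPS, but it is still $1-\rho$ under SRPT. Their theorem assumes a fixed window $m$, intermediate regular variation and a finite moment of order above one. We know of no later strengthening. It leaves open whether SRPT protects medium size jobs equally well under other heavy tails, and how long the comparison window may be.

Our main result, Theorem~\ref{th:main}, answers the first question for a class of smooth distributions that contains the lognormal and all heavy-tailed Weibull laws. Under PS and FBPS the job still shares the residual capacity with its $k$ larger predecessors. Under SRPT there is a second route to a long delay. One predecessor may be larger by so little that the service it has already received puts it ahead of the new job. While the new job waits behind it, later jobs of almost the same size can get ahead as well. We compute the contribution of this mechanism, including its constant. For fixed $m\ge k\ge1$, it dominates for Weibull sizes, and for lognormal sizes it takes over at an explicit rank $k$.

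Theorem~\ref{th:window} answers the second question. It extends the earlier formulas for the tail at level $x$ to all windows $m=o(x)$, assuming only intermediate regular variation and stability. For regularly varying sizes it also gives the tail for windows of order $x$ and longer, and shows that $o(x)$ cannot be replaced by $O(x)$ when $k\ge1$.

Several ideas in the proofs come from earlier work. Bounding the sojourn time by truncated job sizes follows Jelenkovi\'c and Mom\v{c}ilovi\'c (2003) and Jelenkovi\'c, Kang and Tan (2008). Comparison with permanent customers is used as in Guillemin et al.\ (2004). The fact that at most one originally larger job can be ahead of a given job under SRPT goes back to Schrage and Miller (1966). Corrections of Cram\'er type beyond $e^{-\sqrt x}$ originate with Nagaev (1969); see Denisov and Shneer (2013) for busy periods. Concave programs that select the number of large Weibull jumps were used for logarithmic asymptotics by Bazhba et al.\ (2019).

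Section~\ref{s:one} introduces the model and treats lognormal and Weibull type tails. Section~\ref{s:two} treats long windows under power laws, and Section~\ref{s:con} concludes. The lemmas are proved in the Appendix.

\section{Limits for Medium Size Jobs with Moderately Heavy Tails}\label{s:one}

\subsection{Definitions and Preliminary Results}

Job $i\in\mathbb Z$ arrives at time $T_i$ and has size $B_i>0$. Arrivals are Poisson with rate $\lambda$, and $T_0=0$. The sizes are i.i.d.\ copies of $B$, independent of the arrivals, with distribution $F$ and tail $\F=1-F$. The server has unit rate and the queue is stationary, with $\rho=\lambda\E B<1$. We put $r=1-\rho$ and $c=(1+\rho)/2$, and write $V$ for the sojourn time of job $0$. PS serves all jobs equally, FBPS serves equally those with the least attained service, and SRPT serves the job with the least remaining size, with ties going to the earlier arrival.

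Limits are taken as $x\to\infty$, and inequalities involving $x$ are meant for large $x$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays bounded away from $0$ and $\infty$. The letter $H$ stands for a finite constant, independent of $x$ and $m$, that may change from line to line.

\begin{definition}
The window consists of jobs $-1,\dots,-m$. For $S\subset\{1,\dots,m\}$, let $\A_S$ be the event $\{1\le i\le m: B_{-i}>B_0\}=S$. Let $\A=\A_k^{(m)}$ be the disjoint union of the $\A_S$ with $|S|=k$. We call the jobs $-i$, $i\in S$, the jobs of $S$.
\end{definition}

\begin{definition}
We write $B\in\mathcal{IR}$ if $\lim_{u\uparrow1}\limsup_{x\to\infty}\F(ux)/\F(x)=1$, and $B\in\mathcal R_\alpha$ if $\F(ux)/\F(x)\to u^{-\alpha}$ for every $u>0$.
\end{definition}

The result that we improve is the following.

\begin{theorem}[Jelenkovi\'c, Kang and Tan, 2008, Theorem 1.2]\label{th:old}
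Let $B\in\mathcal{IR}$, let $\E B^p<\infty$ for some $p>1$, and fix $m\ge k\ge0$. Then
\begin{align}
\Pr[V>x,\A]&\sim\frac1{k+1}\binom mk\F\Big(\frac{rx}{k+1}\Big)^{k+1}&&\text{under PS and FBPS},\label{oldps}\\
\Pr[V>x,\A]&\sim\frac1{k+1}\binom mk\F(rx)^{k+1}&&\text{under SRPT}.\label{oldsrpt}
\end{align}
\end{theorem}

\begin{definition}
For $0\le\beta<1$, we write $B\in\mathcal M_\beta$ if $Q=-\log\F$ is finite and eventually twice continuously differentiable, and the hazard rate $q=Q'$ satisfies
\[
xq(x)\to\infty,\qquad xq'(x)/q(x)\to\beta-1 .
\]
\end{definition}

The lognormal distribution is in $\mathcal M_0$, and a Weibull distribution of shape $\beta\in(0,1)$ is in $\mathcal M_\beta$. For $B\in\mathcal M_\beta$, the functions $q$ and $Q$ are regularly varying with indices $\beta-1$ and $\beta$, and $xq(x)/Q(x)\to\beta$ by Karamata's theorem. Hence $q(x)$, $Q(x)/x$ and the density $f=q\F$ are eventually decreasing, and $q(x)\le Q(x)/x$. Also $Q(x)/\log x\to\infty$, so all moments of $B$ are finite.

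We use three classical facts about the M/G/1 queue; see Kelly (1979) and Asmussen (2003).
\begin{itemize}
\item[(F1)] Under PS an arrival finds $j$ jobs with probability $r\rho^j$, and their remaining sizes are i.i.d.\ with density $\F/\E B$. If $k$ permanent jobs are added, the number of other jobs equals $j$ with probability $\binom{j+k}{k}r^{k+1}\rho^j$.
\item[(F2)] Let $\varphi$ be the cumulant function of the input per unit time. If $t>0$ and $\varphi(t)<t$, the stationary workload $W$ satisfies $\E e^{tW}=(1-\varphi'(0))/(1-\varphi(t)/t)$ and $\Pr[W>u]\le e^{-tu}$.
\item[(F3)] If all moments of $B$ are finite, so are those of the busy period, and hence those of its stationary age.
\end{itemize}
Let $W^\circ$ be the total original size of the jobs present just before $T_{-m}$. It is finite, and its law does not depend on $m$.

\subsection{Conditional Limits}

Let $B\in\mathcal M_\beta$, and put
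\[
J=\Big\lfloor\frac1{1-\beta}\Big\rfloor,\qquad \psi(s)=\lambda\sum_{j=1}^J\frac{\E B^j}{j!}s^j .
\]
The choice of $J$ ensures that $xq(x)^{J+1}\to0$. For positive integers $K$ and $n$, define
\begin{equation}\label{phi}
\Phi_{K,n}(x)=\F(y)^K e^{x(\psi(s)-s\psi'(s))},\quad\text{where}\quad ns=Kq(y),\quad ny=x(1-\psi'(s)).
\end{equation}
For large $x$ there is exactly one solution with $y\in[rx/(2n),x/n]$, and $y\sim rx/n$. Indeed, on this interval $x(1-\psi'(Kq(y)/n))$ equals $(r+o(1))x$ and has derivative $O(q(x))$ in $y$. Since $xs^2=o(Q(x))$,
\begin{equation}\label{logphi}
-\log\Phi_{K,n}(x)\sim K(r/n)^\beta Q(x).
\end{equation}
If $\beta<1/2$, then $\psi(s)=\rho s$ and simply $\Phi_{K,n}(x)=\F(rx/n)^K$.

For $i\in S$, let $I_{S,i}$ be the idle time during $[T_{-i},0]$ of the queue from which the jobs of $S$ have been deleted. Set
\[
\kappa_{m,k}=\sum_{|S|=k}\sum_{i\in S}\E I_{S,i}.
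\]
Deleting jobs increases the idle time, so $ri/\lambda\le\E I_{S,i}\le i/\lambda$. Thus $\kappa_{m,k}\asymp m\binom mk$ for $k\ge1$.

For $k\ge1$, let $\N$ be the set of integers $n\ge2$ that minimize $(k+n-1)n^{-\beta}$. This function decreases up to $(k-1)\beta/(1-\beta)$ and increases afterwards. So $\N$ has one or two elements, and $\N=\{2\}$ if $k=1$ or $\beta=0$. For $k=0$, let $\N=\emptyset$. For $n\in\N$, put
\[
\Psi_n(x)=\frac{(n-1)^{n-3}}{(n-2)!\,(k+n-1)}\Big(\frac{\lambda x}{k-1}\Big)^{n-2}q\Big(\frac{rx}n\Big)\,\Phi_{k+n-1,n}(x).
\]
Here and below, a power with exponent $n-2$ is read as $1$ when $n=2$.

\begin{theorem}\label{th:main}
Let $B\in\mathcal M_\beta$ with $0\le\beta<1$. Fix $k\ge0$, and let $m=m(x)\ge k$ satisfy $mq(x)\to0$; in particular, $m$ may be fixed. Then, under PS and FBPS,
\begin{equation}\label{newps}
\Pr[V>x,\A]\sim\frac1{k+1}\binom mk\Phi_{k+1,k+1}(x),
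\end{equation}
and under SRPT,
\begin{equation}\label{newsrpt}
\Pr[V>x,\A]\sim\frac1{k+1}\binom mk\Phi_{k+1,1}(x)+\kappa_{m,k}\sum_{n\in\N}\Psi_n(x).
\end{equation}
\end{theorem}

\begin{remark}
For $\beta<1/2$, formula \eqref{newps} coincides with \eqref{oldps}, and the first term of \eqref{newsrpt} is \eqref{oldsrpt}. The term $\Psi_n$ is new. It describes $n$ jobs of size about $rx/n$ that are all completed by the time job $0$ leaves: one slightly larger predecessor, $n-2$ slightly smaller later arrivals, and job $0$ itself. The constant $\kappa_{m,k}$ depends on the whole distribution of $B$. For example, the Pollaczek--Khinchine formula gives $\kappa_{1,1}=r/(\lambda\E e^{-\lambda B})$.
\end{remark}

\begin{remark}
Let $\log B$ be normal with variance $\sigma^2$, and fix $m\ge k\ge1$. Then \eqref{newsrpt} reads
\[
\Pr[V>x,\A]\sim\frac1{k+1}\Big\{\binom mk\F(rx)^{k+1}+\kappa_{m,k}\,q(rx/2)\F(rx/2)^{k+1}\Big\}.
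\]
Since $q(y)\asymp(\log y)/y$ and $\F(y/2)/\F(y)\asymp y^{(\log2)/\sigma^2}$, the ratio of the second term to the first has order $x^{(k+1)(\log2)/\sigma^2-1}\log x$. Thus \eqref{oldsrpt} holds if and only if $(k+1)\log2<\sigma^2$.
\end{remark}

\begin{remark}
Let $\F(x)=e^{-x^\beta}$ with $0<\beta<1$, and fix $m\ge k\ge1$. Under SRPT,
\[
-\log\Pr[V>x,\A]\sim(rx)^\beta\min_{n\ge2}(k+n-1)n^{-\beta},
\]
so \eqref{oldsrpt} fails even on the logarithmic scale. For $k=1$, the SRPT tail is asymptotic to the PS tail multiplied by $\kappa_{m,1}q(rx/2)/m$. The advantage of SRPT is then only polynomial in $x$.
\end{remark}

The proof needs some notation and four lemmas. The first lemma is deterministic and is also used in Section~\ref{s:two}.

\begin{lemma}\label{l:path}
Consider PS, FBPS or SRPT on $[t_0,t_1]$. Call at most $N\ge1$ jobs special and the others ordinary. Suppose that the ordinary jobs present just before $t_0$ have total original size at most $\ell$, and that the ordinary work arriving in any $[u,t]\subset[t_0,t_1]$ is at most $c(t-u)+\ell$. Then the unfinished ordinary work is at most $(N/(1-c)+N+1)\ell$ throughout $[t_0,t_1]$.
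\end{lemma}

Fix $S$ with $|S|=k$; all estimates will be uniform in $S$. Fix a large constant $M$, and then a small $\epsilon>0$ with $\epsilon^{\beta-1}>2M$. A job is \emph{small} if its size is at most $\epsilon x$, and \emph{large} otherwise. Put
\[
\theta=MQ(x)/x\ge Mq(x),\qquad \ell=\sqrt{(m+1)/q(x)} .
\]
Then $m+1=o(\ell)$, $\ell q(x)\to0$, and $\ell$ exceeds a positive power of $x$. Since $Q(b)/b$ eventually decreases and $Q(\epsilon x)/(\epsilon x)\sim\epsilon^{\beta-1}Q(x)/x$,
\begin{equation}\label{dom}
\theta b\le1+Q(b)/2,\qquad 0\le b\le\epsilon x .
\end{equation}
As $\E[B^je^{Q(B)/2}]<\infty$ for all $j$, each derivative of
\[
\psi_x(t)=\lambda\E[e^{tB}-1;\,B\le\epsilon x]
\]
is bounded on $|t|\le\theta$, uniformly in $x$.

Let $Y(t)$ be the small work arriving in $(0,t]$, and let $\omega=x-Y(x)$. Let $\G$ be the event that
\[
|Y(t)-\rho t|\le x/\log x\quad\text{and}\quad Y(t)-Y(u-)\le c(t-u)+\ell\qquad\text{for all }0<u\le t\le x .
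\]
For each of the finitely many pairs $(K,n)$ occurring in the theorem, write
\[
G(w)=\F(w/n)^K,\qquad \Lambda(w)=q(w/n)G(w).
\]
If $M$ is large enough, regular variation and $xq(x)\to\infty$ give
\begin{equation}\label{lip}
|(\log G)'(w)|,\ |(\log\Lambda)'(w)|\le Mq(x)/2,\qquad rx/2\le w\le x .
\end{equation}

\begin{lemma}\label{l:tilt}
If $M$ is large enough, then
\[
\E[G(\omega);\omega\ge rx/2]\sim\E[G(\omega);\G]\sim\Phi_{K,n}(x).
\]
The same holds with $\Lambda$ in place of $G$ and $q(rx/n)\Phi_{K,n}(x)$ on the right.
\end{lemma}

\begin{lemma}\label{l:int}
Let $n\in\N$ and $K=k+n-1$. Let $\mathcal D(w,d)$ be the set of $(b,u_1,\dots,u_{n-2})$ with $u_j<b$, $2b+\sum_ju_j>w$, and all coordinates within $d$ of $w/n$. There is $\delta_0>0$ such that, if $dq(x)\to\infty$ and $d\le\delta_0x$, then uniformly in $w\in[rx/2,x]$,
\[
\int_{\mathcal D(w,d)}f(b)^2\F(b)^{k-1}\prod_jf(u_j)\,db\,du\sim\frac1K\Big(\frac n{k-1}\Big)^{n-2}\Lambda(w).
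\]
For $n=2$ one may also take $d=\infty$.
\end{lemma}

Next we describe the \emph{old} jobs, those that arrive before $T_{-m}$.
\begin{itemize}
\item Under PS, retain only the old jobs present just before $T_{-m}$, and regard their remaining sizes at that time as their sizes. Let $U_0$ be the total size of the small ones, and let $\mathcal H$ be the sure event.
\item Under FBPS and SRPT, retain those that arrive in $[T_{-m}-h,T_{-m})$. Let $\mathcal H$ be the event that the system is empty at some time in this interval. Let $U_0$ be the workload just before $T_{-m}$ in a stationary queue fed by the small jobs only.
\end{itemize}
By (F3), $\Pr[\mathcal H^c]\le h^{-\pi(h)}$ for large $h$ and some function $\pi\uparrow\infty$. We take $\log h=\max\{\log x,Q(x)/\sqrt{\pi(x)}\}$, so that
\begin{equation}\label{hor}
\log h=o(Q(x)),\qquad -\log\Pr[\mathcal H^c]/Q(x)\to\infty .
\end{equation}
Let $U$ be $U_0$ plus the total size of the small window jobs outside $S$, and put $Z=U+Y(x)$. Facts (F1), (F2) and the bound \eqref{dom} give $\E e^{\theta U_0}\to1$. Therefore
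\begin{equation}\label{U}
1\le\E e^{Mq(x)U}\le(1+o(1))(1+Hq(x))^m\to1 .
\end{equation}

The \emph{extra} jobs are the large ones among the retained old jobs, the window jobs outside $S$, and the arrivals in $(0,x]$. Denote their sizes by $X_j$. We claim that on $\A_S\cap\mathcal H\cap\{V>x,\,B_0>\epsilon x\}$,
\begin{equation}\label{work}
x<\nu B_0+\sum_{j\ \mathrm{active}}X_j\wedge B_0+Z,
\end{equation}
where $\nu$ and the active extra jobs are specified as follows.

Under PS and FBPS, $\nu=k+1$ and every extra job is active. Under PS, no job receives more service during $[0,x]$ than job $0$, which gives \eqref{work}. Under FBPS, only the first $B_0$ units of each job can be served during $[0,x]$. This work has priority, so it evolves as the workload of a queue with sizes $B_i\wedge B_0$. On $\mathcal H$, its value just before $T_{-m}$ is at most $U_0+\sum_{j\ \mathrm{old}}X_j\wedge B_0$, and \eqref{work} follows.

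Under SRPT, call a job other than job $0$ \emph{urgent} if its remaining size is at most $B_0$. If job $0$ finds urgent jobs, let $[t_*,0]$ be the longest interval throughout which urgent jobs are present. Only urgent jobs are served in $[t_*,0)$. The interval begins either with an arrival or with a \emph{crossing}, in which one job of size above $B_0$ becomes urgent through service. Hence job $0$ finds urgent work equal to
\begin{equation}\label{urgent}
B_0\ind\{\text{crossing at }t_*\}+\sum_{t_*\le T_i<0}B_i\ind\{B_i\le B_0\}-|t_*| .
\end{equation}
The small part of the sum, less $|t_*|$, is at most $U$. Apart from this work, job $0$ is delayed only by arrivals that \emph{overtake} it, meaning that they are smaller than its remaining size when they arrive. There are two cases.
\begin{itemize}
\item If a job of $S$ crosses at $t_*$, put $\nu=2$. Then $t_*>T_{-m}$, so no old job appears in \eqref{urgent}. The active extra jobs are those in the window and those that overtake job $0$.
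\item Otherwise put $\nu=1$ and call every extra job active. A crossing job, if there is one, is then an old extra job with $X_j\wedge B_0=B_0$.
\end{itemize}
This proves \eqref{work}. If $B_0\le\epsilon x$, the same arguments give \eqref{work} with $k+2$ in place of $\nu$.

Finally, define
\[
g_\nu=\min_{n\ge\nu}\,(k+1+n-\nu)(r/n)^\beta ,
\]
where $n$ runs over integers. Let $g=g_2$ under SRPT with $k\ge1$, and $g=g_{k+1}$ otherwise. By \eqref{logphi}, the right side of \eqref{newps} or \eqref{newsrpt} equals $\binom mk e^{-(g+o(1))Q(x)}$. The exceptional event in the next lemma is therefore negligible, even after summation over $S$.

\begin{lemma}\label{l:loc}
Let $M$ be large enough and then $\epsilon$ small enough. For each $\delta>0$ there is $\gamma>0$ with the following property. Outside an event of probability at most $e^{-(g+\gamma)Q(x)}$, the event $\A_S\cap\{V>x\}$ implies $\mathcal H$, $B_0>\epsilon x$, $x-Z\ge rx/2$, and one of the following.
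\begin{itemize}
\item[(a)] There is no extra job. If the discipline is SRPT and $\nu=2$, then also $2\in\N$.
\item[(b)] The discipline is SRPT, $\nu=2$, and there are exactly $n-2\ge1$ extra jobs for some $n\in\N$. All are active, their sizes and $B_0$ are within $\delta x$ of $rx/n$, and $Z\le(\rho+\delta)x$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{th:main}:}
The lower bounds share one construction. Let
\[
\mathcal P=\Big\{W^\circ+|T_{-m}|+\sum_{1\le i\le m,\ i\notin S}B_{-i}\le\ell\Big\}.
\]
Then $\Pr[\mathcal P]\to1$. The following four objects are independent: the past without the sizes of the jobs of $S$; those sizes together with $B_0$; the small arrivals in $(0,x]$; and the large arrivals in $(0,x]$. There is no large arrival in $(0,x]$ with probability $e^{-\lambda x\F(\epsilon x)}\to1$.

Declare job $0$, the jobs of $S$ and the large arrivals in $(0,x]$ special. Their number will be bounded. Let $C(t)$ be the capacity in $[0,t]$ that is not spent on ordinary jobs. On $\mathcal P\cap\G$, Lemma~\ref{l:path} gives
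\begin{equation}\label{cap}
C(t)\le t-Y(t)+H\ell,\qquad 0\le t\le x .
\end{equation}
With this $H$, put $\omega'=\omega+(H+1)\ell$. On $\mathcal P\cap\G$ it follows that
\begin{equation}\label{crit}
V>x\quad\text{if the special jobs receive more than }\omega'-\ell\text{ units of service in }[0,V].
\end{equation}
By \eqref{lip}, $G(\omega')\sim G(\omega)$ and $\Lambda(\omega')\sim\Lambda(\omega)$ uniformly on $\G$. Also, as $F$ is eventually continuous, for large $y$
\begin{equation}\label{min}
\Pr[B_0>y,\ B_{-i}>B_0\text{ for all }i\in S]=\F(y)^{k+1}/(k+1).
\end{equation}

\emph{1. PS and FBPS disciplines.} Take $K=n=k+1$. For the \emph{upper bound}, only case (a) of Lemma~\ref{l:loc} can occur, and there \eqref{work} gives $(k+1)B_0>x-Z=\omega-U$. By \eqref{min} and \eqref{lip}, this case has probability at most
\begin{equation}\label{up1}
\frac{\E[G(\omega-U);\,\omega-U\ge rx/2]}{k+1}\le\frac{\E e^{Mq(x)U}\;\E[G(\omega);\,\omega\ge rx/2]}{k+1}\sim\frac{\Phi_{K,n}(x)}{k+1}.
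\end{equation}
The last step uses \eqref{U} and Lemma~\ref{l:tilt}.

For the \emph{lower bound}, require $\mathcal P\cap\G$, no large arrival in $(0,x]$, $(k+1)B_0>\omega'$, and $B_{-i}>B_0$ for $i\in S$. Since $B_0>\ell$, the event $\A_S$ occurs. When job $0$ leaves, every job of $S$ has attained service at least $B_0$. Together they received at most $|T_{-m}|\le\ell$ before time $0$. So the special jobs receive at least $(k+1)B_0-\ell$ in $[0,V]$, and $V>x$ by \eqref{crit}. The required event has probability
\begin{equation}\label{low1}
(1+o(1))\,\E[G(\omega');\G]/(k+1)\sim\Phi_{K,n}(x)/(k+1).
\end{equation}
Summing over $S$ proves \eqref{newps}.

\emph{2. SRPT discipline.} We will use the identity
\begin{equation}\label{park}
\operatorname{vol}\{0<t_1<\dots<t_{n-2}:\ t_j\le ja\text{ for all }j\}=\frac{(n-1)^{n-3}}{(n-2)!}\,a^{n-2}.
\end{equation}
To see it, permute the coordinates in all possible ways. The images fill the cubes of side $a$ indexed by the parking functions of length $n-2$, and there are $(n-1)^{n-3}$ of these (Konheim and Weiss, 1966).

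We start with the \emph{upper bound}, applying Lemma~\ref{l:loc} with $\delta\le\delta_0/2$. The constants $H$ below do not depend on $\delta$. Case (a) with $\nu=1$ is bounded by \eqref{up1} with $(K,n)=(k+1,1)$. This gives the first term of \eqref{newsrpt}.

In the remaining cases $\nu=2$, and there are $n-2$ extra jobs for some $n\in\N$, none of them old. Since $\mathcal H$ occurs, every job outside $S$ that is present during $[T_{-m},0)$ is urgent. Until the first job of $S$ becomes urgent, the jobs of $S$ are therefore served only while the queue without them is idle. It follows that
\begin{equation}\label{tie}
B_0<B_{-i}\le B_0+I_{S,i}\quad\text{for some }i\in S .
\end{equation}
Given $B_0=b$ and $I_{S,i}$, the probability that \eqref{tie} holds for a given $i$ and that the other jobs of $S$ exceed $b$ is at most $I_{S,i}f(b)\F(b)^{k-1}$.

By \eqref{work}, almost surely $(B_0,X_1,\dots,X_{n-2})\in\mathcal D(x-Z,d)$, with $d=\infty$ if $n=2$ and $d=2\delta x$ if $n\ge3$. For $n\ge3$ we use here that $(r-\delta)x\le x-Z\le(r+n\delta)x$, by (b) and \eqref{work}.

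Suppose first that the extra jobs all arrive after time $0$, at times $t_1<\dots<t_{n-2}$. If $n\ge3$ and $\G$ occurs, then $U=Z-Y(x)\le2\delta x$. The $j$th extra job overtakes job $0$, so job $0$ has received at most $2\delta x$ units of service by time $t_j$. The rest of $[0,t_j]$ is spent on urgent work of at most $B_0+U$, on $j-1$ extra jobs, and on small arrivals. Thus, on $\G$,
\[
t_j\le j(r/n+\delta)x+\rho t_j+5\delta x,\qquad\text{and hence}\qquad t_j\le(1+H\delta)jx/n .
\]
Off $\G$ we use only $t_j\le x$.

Now condition on the small arrivals in $(0,x]$ and on the past without the sizes of the jobs of $S$. Bound the probability by the expected number of suitable tuples of large arrivals, which form a Poisson process of intensity $\lambda\,dt\,f(u)\,du$. By \eqref{park} and Lemma~\ref{l:int}, on $\{x-Z\ge rx/2\}$ the conditional probability is at most
\[
(1+o(1))\sum_{i\in S}I_{S,i}\,\frac{(n-1)^{n-3}}{(n-2)!\,K}\Big(\frac{\lambda x}{k-1}\Big)^{n-2}\Lambda(x-Z)\,\big\{(1+H\delta)\ind_{\G}+H\ind_{\G^c}\big\},
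\]
where $K=k+n-1$. By \eqref{lip}, $\Lambda(x-Z)\le\Lambda(\omega)e^{Mq(x)U}$. Since $I_{S,i}\le|T_{-m}|$ and $U$ is independent of $T_{-m}$, \eqref{U} gives
\[
\E[I_{S,i}e^{Mq(x)U}]\le\E I_{S,i}+\E|T_{-m}|\;\E[e^{Mq(x)U}-1]=\E I_{S,i}+o(m).
\]
Lemma~\ref{l:tilt} shows that $\G^c$ contributes negligibly. Taking expectations, we obtain the bound
\begin{equation}\label{up2}
(1+H\delta+o(1))\Big(\sum_{i\in S}\E I_{S,i}+o(m)\Big)\Psi_n(x).
\end{equation}

Suppose next that $p\ge1$ of the extra jobs lie in the window. There are at most $m^p$ choices for their indices. Repeat the calculation with their sizes removed from the conditioning and from $U$, with $|T_{-m}|$ in place of $I_{S,i}$, and with the other arrival times unrestricted in $(0,x]$. The resulting bound is $Hm(m/x)^p\Psi_n(x)$. This is $o(m\Psi_n(x))$, because $m=o(1/q(x))=o(x)$. Summing over $S$ and $n$, using $\kappa_{m,k}\asymp m\binom mk$, and letting $\delta\downarrow0$ gives the upper bound in \eqref{newsrpt}.

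We turn to the \emph{lower bound}. For the first term, use the event of part 1 with $B_0>\omega'$ in place of $(k+1)B_0>\omega'$. The service of job $0$ alone satisfies \eqref{crit}, and the probability is given by \eqref{low1} with $(K,n)=(k+1,1)$.

Now fix $n\in\N$, $i\in S$ and $\delta\in(0,1)$, and let $K=k+n-1$. Put $d=\sqrt{x/q(x)}$, so that $dq(x)\to\infty$ and $d=o(x)$. Require $\mathcal P\cap\G$ together with the following.
\begin{itemize}
\item Exactly $n-2$ large jobs arrive in $(0,x]$, at times $t_1<\dots<t_{n-2}$ with $t_j\le(1-\delta)jx/n$.
\item Their sizes satisfy $(B_0,X_1,\dots,X_{n-2})\in\mathcal D(\omega',d)$.
\item $B_0<B_{-i}<B_0+I_{S,i}$, and the other jobs of $S$ exceed $B_0+2\ell$.
\end{itemize}
Then $B_0$ and the $X_j$ equal $(r/n+o(1))x$, which exceeds $\epsilon x$ for small $\epsilon$, and $\A_S$ occurs.

Before time $0$, the jobs of $S$ receive at most $\ell$ units of service, and every other job present has size at most $\ell$. So the other jobs have priority, and among the jobs of $S$, job $-i$ has priority from its arrival onwards. It therefore receives exactly $I_{S,i}$ units of service before time $0$. Its remaining size at time $0$ lies in $(B_0-\ell,B_0)$, so it is ahead of job $0$.

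We claim that job $0$ is not served before $t_{n-2}$. Otherwise it is first served at some $t\in[t_{j-1},t_j)$, where $t_0=0$. By then job $-i$ and $j-1$ large arrivals are complete, so $C(t)\ge jrx/n-o(x)$. But \eqref{cap} and $\G$ give $C(t)\le rt+o(x)\le(1-\delta)jrx/n+o(x)$, a contradiction. Hence all the large arrivals overtake job $0$. The special jobs thus receive at least $2B_0+\sum_jX_j-\ell>\omega'-\ell$ in $[0,V]$, and $V>x$ by \eqref{crit}.

Since $I_{S,i}\le\ell$ and $\ell q(x)\to0$, the third requirement has conditional probability $(1+o(1))I_{S,i}f(b)\F(b)^{k-1}$ given $B_0=b$, uniformly. By the Cauchy--Schwarz inequality, $\E[I_{S,i};\mathcal P]=\E I_{S,i}-o(m)$. So \eqref{park} and Lemmas~\ref{l:tilt} and~\ref{l:int} show that the constructed event has probability
\[
(1+o(1))(1-\delta)^{n-2}\big(\E I_{S,i}-o(m)\big)\Psi_n(x).
\]
All the constructed events are disjoint. Indeed, $B_0\sim rx/n$ identifies $n$, the event for the first term has $B_0\ge(r-o(1))x$, and $-i$ is the only job of $S$ of size at most $B_0+\ell$. Summing over $S$, $i$ and $n$ and letting $\delta\downarrow0$ completes the proof.\qed

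\section{Growing Comparison Windows under Power Laws}\label{s:two}

When the window is long, the larger predecessors may be partly or wholly served before job $0$ arrives. To describe this, consider a unit rate queue, under the given discipline, that receives only $k+1$ jobs. Jobs of sizes $b_1,\dots,b_k$ arrive at times $t_1,\dots,t_k\le0$, and a job of size $b<\min_jb_j$ arrives at time $0$. Let $v(b,(b_j),(t_j))$ be the sojourn time of the last job. Then $b\le v\le(k+1)b$.

Let $\xi_0,\dots,\xi_k,\zeta_1,\dots,\zeta_k$ be independent, with $\zeta_j$ uniform on $(0,1)$. For $u\ge1$, let $\Pr[\xi_0>u]=u^{-\alpha(k+1)}$ and $\Pr[\xi_j>u]=u^{-\alpha}$, $j\ge1$. Define
\[
p(\tau)=\Pr\Big[v\Big(\frac{\xi_0}{k+1},\Big(\frac{\xi_0\xi_j}{k+1}\Big),(-\tau\zeta_j)\Big)>1\Big].
\]
This function depends only on $k$, $\alpha$ and the discipline.

\begin{theorem}\label{th:window}
Fix $k\ge0$ and let $m=m(x)\ge k$. No moment beyond the mean is assumed.
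\begin{itemize}
\item[(i)] If $B\in\mathcal{IR}$ and $m=o(x)$, then \eqref{oldps} and \eqref{oldsrpt} hold.
\item[(ii)] If $B\in\mathcal R_\alpha$, $\alpha\ge1$, and $m/(\lambda x)\to\tau\in(0,\infty)$, then under PS, FBPS and SRPT,
\[
\Pr[V>x,\A]\sim\frac{p(\tau)}{k+1}\binom mk\F\Big(\frac{rx}{k+1}\Big)^{k+1}.
\]
For $k\ge1$ we have $(k+1)^{-\alpha(k+1)}<p(\tau)<1$, so \eqref{oldps} and \eqref{oldsrpt} both fail.
\item[(iii)] If $B\in\mathcal R_\alpha$, $\alpha\ge1$, and $m/x\to\infty$, then $\Pr[V>x,\A]\sim\Pr[B_0>rx,\A]$ under all three disciplines.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) contains Theorem~\ref{th:old}. Part (ii) shows that, even under power laws, SRPT does not shield a job completely from its larger predecessors once they have had time to shrink.
\end{remark}

\noindent\textbf{Proof of Theorem~\ref{th:window}:}
Put
\[
\mu_m(y)=\Pr[B_0>y,\A]=\binom mk\int_{(y,\infty)}\F(b)^kF(b)^{m-k}\,F(db).
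\]
For $B\in\mathcal{IR}$, Lemma 1.1 of Jelenkovi\'c, Kang and Tan (2008) gives $\mu_k(y)\sim\F(y)^{k+1}/(k+1)$. Since $F^{m-k}$ is nondecreasing, $\mu_m(y)/\mu_m(y')\le\mu_k(y)/\mu_k(y')$ for $y<y'$. Consequently
\begin{equation}\label{unif}
\sup_{m\ge k}\sup_{y>0}\frac{\mu_m(y/2)}{\mu_m(y)}<\infty,\qquad
\lim_{u\uparrow1}\limsup_{y\to\infty}\sup_{m\ge k}\frac{\mu_m(uy)}{\mu_m(y)}=1 .
\end{equation}
If $m=O(x)$, then $m\F(ux)\to0$ for every $u>0$, because $\E B<\infty$. In that case
\begin{equation}\label{mu}
\mu_m(ux)\sim\frac1{k+1}\binom mk\F(ux)^{k+1}.
\end{equation}
Given $\A$ and $B_0=b$, the set $S$ is uniformly distributed. Given also $S$, the window sizes are independent. They have the law of $B$ given $B>b$ inside $S$, and that of $B$ given $B\le b$ outside $S$.

\emph{1. Small values of $B_0$.} Condition on $\A_S$ and $B_0=b$. As in the proof of \eqref{work}, $V>x$ implies
\[
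x<b\,\Xi+\sum_{0<T_i\le x}B_i\wedge b .
\]
Under PS, $\Xi$ is the number of jobs present at time $0$. Under FBPS and SRPT, $\Xi=k+2+W'/b$, where $W'$ is the workload just before time $0$ in the queue with sizes $B_i\wedge b$ and without the jobs of $S$; for SRPT this follows from \eqref{urgent}.

Choose $\eta>0$ with $\rho(e^\eta-1)<c\eta$. By convexity, $\lambda\E[e^{\eta(B\wedge b)/b}-1]\le\rho(e^\eta-1)/b$. By the Chernoff bound, the probability that the sum exceeds $cx$ is therefore exponentially small in $x/b$.

The window sizes outside $S$ are stochastically smaller than $B$, so (F2) gives $\Pr[W'>ub]\le e^{-\eta u}$. Under PS, adding or enlarging jobs cannot decrease any remaining size. Hence $\Xi-k-1$ is stochastically dominated by the number of nonpermanent jobs in the queue of (F1) with $k$ permanent jobs. In all cases $\Xi$ has an exponential tail, uniformly in $b$, $m$ and $S$. Thus, for some $\eta'>0$,
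\[
\Pr[V>x\mid B_0=b,\A]\le He^{-\eta'x/b},\qquad b>0 .
\]
Take $\epsilon=2^{-j_0}$ and split $(0,\epsilon x]$ into dyadic intervals. By \eqref{unif},
\begin{equation}\label{smallb}
\Pr[V>x,\,B_0\le\epsilon x,\,\A]\le\mu_m(x)\sum_{j\ge j_0}H^{j+2}e^{-\eta'2^j}.
\end{equation}
The sum tends to $0$ as $\epsilon\downarrow0$. Since $V\ge B_0$, we have $\Pr[V>x,\A]\ge\mu_m(x)$. So it suffices to consider $B_0>\epsilon x$.

\emph{2. Windows with $m=O(x)$.} Condition on $\A_S$ and $B_0=b>\epsilon x$. Call job $0$ and the jobs of $S$ special. The joint law of the ordinary window sizes is within total variation distance $m\F(\epsilon x)\to0$ of the unconditioned law. By the strong law of large numbers, there is then a deterministic $\ell=o(x)$ for which the following hold with probability tending to one, uniformly in $b$ and $S$:
\begin{itemize}
\item $W^\circ\le\ell$, and $|T_{-i}+i/\lambda|\le\ell$ for $i\le m$;
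\item the ordinary work arriving in any $[u,t]\subset[T_{-m},x]$ is within $\ell$ of $\rho(t-u)$.
\end{itemize}
Let $C(t)$ be the cumulative capacity not spent on ordinary jobs, normalized by $C(0)=0$. Lemma~\ref{l:path} gives $C(t)=rt+O(\ell)$ on $[T_{-m},x]$. Under each discipline, the special jobs divide this capacity among themselves according to that same discipline. Therefore
\begin{equation}\label{skel}
V>x\quad\Longleftrightarrow\quad v\big(B_0,(B_{-i})_{i\in S},(C(T_{-i}))_{i\in S}\big)>C(x).
\end{equation}

Suppose that $m=o(x)$, so that $|T_{-m}|=o(x)$ on the above event. Under PS and FBPS, $v$ lies between $(k+1)b-|T_{-m}|$ and $(k+1)b$. Under SRPT, $v=b$ unless a job of $S$ has size at most $b+|T_{-m}|$. Since $B\in\mathcal{IR}$, this exception has conditional probability tending to zero, uniformly in $b>\epsilon x$. Put $u_0=r/(k+1)$ under PS and FBPS, and $u_0=r$ under SRPT. Then
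\begin{equation}\label{step}
\Pr[V>x\mid B_0=ux,\A]\to\ind\{u>u_0\},
\end{equation}
uniformly for $u\in(\epsilon,1]$ outside any neighborhood of $u_0$. For $u>1$ the probability equals one. Now \eqref{unif} and \eqref{smallb} give $\Pr[V>x,\A]\sim\mu_m(u_0x)$, and \eqref{mu} proves (i).

In case (ii), take $\epsilon<r/(k+1)$, condition on $\A\cap\{B_0>\epsilon x\}$, and list $S$ in random order. By \eqref{mu} and regular variation, the arguments of $v$ in \eqref{skel}, divided by $rx$, converge in law to
\[
\big(\epsilon\xi_0/r,\ (\epsilon\xi_0\xi_j/r),\ (-\tau\zeta_j)\big).
\]
A queue with $k+1$ jobs has a bounded number of arrivals, departures and, under FBPS, moments at which attained services become equal. Once their order and the outcomes of all size comparisons are fixed, their times are linear in the data. So $v$ is linear on each of finitely many polyhedral cones. Its discontinuities and the set $\{v=1\}$ thus have Lebesgue measure zero. Since the limit law has a density,
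\[
\Pr[V>x\mid\A,B_0>\epsilon x]\to\Pr\big[v\big(\epsilon\xi_0/r,(\epsilon\xi_0\xi_j/r),(-\tau\zeta_j)\big)>1\big]=\Big(\frac{\epsilon(k+1)}r\Big)^{\alpha(k+1)}p(\tau).
\]
The equality uses $v\le(k+1)b$ and the scaling of the Pareto law. Multiplying by $\mu_m(\epsilon x)$ and using \eqref{mu} and \eqref{smallb} gives the formula in (ii).

For the strict inequalities, let $k\ge1$. The data defining $p(\tau)$ have a positive density on $\{1/(k+1)<b<b_j,\ -\tau<t_j<0\}$. The event $b>1$ implies $v>1$ and has probability $(k+1)^{-\alpha(k+1)}$. In addition, $v\ge2b-0.1>1$ under each discipline on the open set where $0.9<b<1$, all $|t_j|<0.1$, $b_1-b<|t_1|$, and $b_j>2$ for $j\ge2$. This gives the lower inequality. If $t_1<-\tau/2$ and all sizes are close enough to $1/(k+1)$, the total work at time $0$ is below $1$, so $v<1$. This gives the upper inequality.

\emph{3. Windows with $m/x\to\infty$.} Choose integers $m'$ with $m'/x\to\infty$ and $m'/m\to0$. Condition on $\A$ and $B_0=b\in(\epsilon x,x]$. With probability tending to one, all indices in $S$ exceed $m'$. By regular variation, $\Sigma=\sum_{i\in S}B_{-i}$ is $O(x)$ in probability, uniformly in $b$.

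Couple the past with that of an unconditioned stationary queue that has the same arrival times and in which every job outside $S$ is at least as large. If all indices in $S$ exceed $m'$, then at time $t\in[T_{-m'},0)$ our workload exceeds that of the coupled queue by at most $(\Sigma-I(t))^+$. Here $I(t)$ is the idle time of the coupled queue in $[T_{-m'},t]$.

Since $I(0)\sim rm'/\lambda$ in probability, $I(0)>\Sigma$ with probability tending to one. In that case all jobs found by job $0$ arrived in the current busy period of the coupled queue, so their total original size is bounded in probability. Apply Lemma~\ref{l:path} on $[0,x]$ as in part 2, with job $0$ as the only special job. This gives \eqref{step} with $u_0=r$, and (iii) follows from \eqref{unif} and \eqref{smallb}.\qed

\section{Conclusion}\label{s:con}

For intermediately regularly varying sizes and windows $m=o(x)$, a job of fixed rank under SRPT is asymptotically unaffected by its larger predecessors. Theorems~\ref{th:main} and~\ref{th:window} identify two ways in which this protection is lost. For Weibull sizes with $k\ge1$, and for lognormal sizes beyond an explicit rank, a near tie in size is the most likely cause of a long delay. For regularly varying sizes and windows of order $x$, the predecessors have time to shrink below the size of the new job. In both cases we have found the exact asymptotics.

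Our results assume Poisson arrivals and a fixed rank $k$. For $B\in\mathcal M_\beta$, they do not cover windows of order $1/q(x)$ or longer.

\section*{Appendix}

\subsubsection*{Proof of Lemma~\ref{l:path}}
Let $D(t)$ be the unfinished ordinary work and $L=N/(1-c)$. The hypotheses, with $u=t$, show that every ordinary job has original size at most $\ell$. Suppose that $D(t)>L\ell$, and let $u\ge t_0$ be the start of the current period during which $D>L\ell$. Then $D(u-)\le L\ell$, and more than $L$ ordinary jobs are present throughout $[u,t]$.

Under PS, the special jobs then receive at most the fraction $N/L=1-c$ of the capacity. Under FBPS, a special job can be served in $[u,t]$ only while its attained service is at most $\ell$. Under SRPT, it can be served only while its remaining size is at most $\ell$. In every case the ordinary jobs receive at least $c(t-u)-N\ell$. Hence $D(t)\le L\ell+\ell+N\ell$.\qed

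\subsubsection*{Proof of Lemma~\ref{l:tilt}}
Let $s$ and $y$ be as in \eqref{phi}. Then $s=-(\log G)'(ny)\le Mq(x)/2\le\theta/2$. Let $\Pr_s$ have density $e^{sY(x)-x\psi_x(s)}$ with respect to $\Pr$. Under $\Pr_s$, the process $Y$ is compound Poisson on $[0,x]$, with L\'evy measure $\lambda e^{sb}\ind\{b\le\epsilon x\}F(db)$. By \eqref{dom}, each moment of this measure is bounded in $x$. Since $\E[B^j;B>\epsilon x]$ decays faster than any power of $x$, Taylor's formula gives
\begin{equation*}
x\psi_x(s)=x\psi(s)+o(1),\qquad \psi_x'(s)=\psi'(s)+O(q(x)^J).
\end{equation*}

Put $\Delta=Y(x)-x\psi_x'(s)$, so that $ny-\omega=Y(x)-x\psi'(s)=\Delta+O(xq(x)^J)$. On $[rx/2,x]$ we have $|(\log G)''|\le H_0q(x)/x$, where $H_0$ does not depend on $M$ or $\epsilon$. Hence, on $\{\omega\ge rx/2\}$,
\[
\log G(\omega)=\log G(ny)+s\big(Y(x)-x\psi'(s)\big)+R,\qquad |R|\le H_0q(x)\Delta^2/x+o(1).
\]
For any event $\mathcal E\subset\{\omega\ge rx/2\}$, the change of measure therefore gives
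\begin{equation}\label{com}
\E[G(\omega);\mathcal E]=(1+o(1))\,\Phi_{K,n}(x)\,\E_s[e^R;\mathcal E].\tag{A.1}
\end{equation}

Since $\E_s\Delta^2\le Hx$, we have $R\ind\{\omega\ge rx/2\}\to0$ in $\Pr_s$-probability. Moreover, $\E_se^{t\Delta}\le e^{Hxt^2}$ for $|t|\le Mq(x)/2$. Taking $t=\pm Mq(x)z/(2x)$ yields
\[
\Pr_s[|\Delta|\ge z]\le2\exp\{-Mq(x)z^2/(3x)\},\qquad 0\le z\le x .
\]
On $\{\omega\ge rx/2\}$ we have $|\Delta|\le x$. So if $M>6H_0$, the variables $e^R\ind\{\omega\ge rx/2\}$ are bounded in $L^2(\Pr_s)$. The last factor in \eqref{com} thus tends to one whenever $\Pr_s[\mathcal E]\to1$. As $\G\subset\{\omega\ge rx/2\}$, it remains to show that $\Pr_s[\G]\to1$.

The drift of $Y$ under $\Pr_s$ is $\rho+O(q(x))$, so Kolmogorov's inequality gives the first condition in $\G$. For the second, recall that $\ell$ exceeds a power of $x$. By the moment bounds, with probability tending to one $Y$ has no jump above $\sqrt\ell$. With such jumps removed, its cumulant function at $\ell^{-1/2}$ is at most $(\rho+o(1))\ell^{-1/2}\le c\ell^{-1/2}$. For each integer $0\le j\le x$, the maximal inequality then bounds the probability of
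\[
\sup_{j\le t\le x}\{Y(t)-Y(j)-c(t-j)\}>\ell/2
\]
by $e^{-\sqrt\ell/2}$. A union bound over $j$, and the choice $j=\lceil u\rceil-1$, give the second condition.

Finally, $q(\omega/n)/q(rx/n)$ is bounded on $\{\omega\ge rx/2\}$ and tends to one uniformly on $\G$. This gives the statement for $\Lambda$.\qed

\subsubsection*{Proof of Lemma~\ref{l:int}}
Let $y=w/n$, and substitute $b=y+z_0/q(y)$ and $u_j=b-z_j/q(y)$. The domain becomes a subset of the cone
\[
\Big\{z_j>0\text{ for }j\ge1,\ \ \sum_{j\ge1}z_j<nz_0\Big\}.
\]
Since $dq(x)\to\infty$, it eventually contains each point of this cone. The integrand has $n$ factors $q$ and $K$ factors $\F$, and the Jacobian is $q(y)^{1-n}$. As $1/q(y)=o(y)$, their product divided by $\Lambda(w)$ converges pointwise to $\exp\{-Kz_0+\sum_{j\ge1}z_j\}$, along any sequence $w\in[rx/2,x]$.

Given $\eta>0$, choose $\delta_0$ so that $|q(u)/q(y)-1|\le\eta$ for $|u-y|\le\delta_0x$. The normalized integrand is then at most
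\[
H\exp\Big\{-(1-\eta)Kz_0+(1+\eta)\sum_{j\ge1}z_j\Big\}.
\]
This is integrable over the cone if $n=2$. If $n\ge3$, then $k\ge2$ and $K>n$, so it is integrable for small $\eta$. By dominated convergence, integrating first over $z_0$, the limit is
\[
\frac1K\Big(\int_0^\infty e^{-(K/n-1)z}\,dz\Big)^{n-2}=\frac1K\Big(\frac n{k-1}\Big)^{n-2}.
\]
For $n=2$ and $d=\infty$, the integral is at most $\Lambda(w)/K$ because $q$ decreases. The matching lower bound follows from the case of finite $d$.\qed

\subsubsection*{Proof of Lemma~\ref{l:loc}}
Define the cost
\[
\Gamma=\sum_{i\in S\cup\{0\}}Q(B_{-i})\ind\{B_{-i}>\epsilon x\}+\sum_jQ(X_j)+\theta(Z-\rho x)^+ .
\]
We first show that $\E e^{\eta\Gamma}=e^{o(Q(x))}$ for each $\eta\in(0,1)$. After bounding $(Z-\rho x)^+$ by $U+(Y(x)-\rho x)^+$, the expectation splits into independent factors. Note that
\[
\E[e^{\eta Q(B)};B>\epsilon x]=\F(\epsilon x)^{1-\eta}/(1-\eta).
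\]
By \eqref{hor}, this tends to zero even after multiplication by $h+x$. The factors are bounded as follows.
\begin{itemize}
\item The large arrivals in $(0,x]$ contribute $1+o(1)$. Under FBPS and SRPT, so do the large retained old jobs and $U_0$.
\item Under PS, each old job contributes $1+o(1)$, by \eqref{dom} and the integrability of $\F^{1/2}$ and $\F^{1-\eta}$. Their number is geometric, so together they also contribute $1+o(1)$.
\item Job $0$ and the window jobs contribute at most $(1+H\theta)^{m+1}=e^{o(Q(x))}$, since $m=o(x)$.
\item The small arrivals in $(0,x]$ contribute at most $1+e^{Hx\theta^2}=e^{o(Q(x))}$.
\end{itemize}

Let $0<\gamma<1/6$. By Markov's inequality with $\eta$ close to one, and by \eqref{hor}, the event $\mathcal H^c\cup\{\Gamma>(g+3\gamma)Q(x)\}$ has probability at most $e^{-(g+\gamma)Q(x)}$. This is the exceptional event. From now on we work on $\A_S\cap\{V>x\}$ outside it, and the argument is deterministic.

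Since $g\le k+1$, we have $\Gamma\le(k+3/2)Q(x)$. Hence $Z\le\rho x+(k+2)x/M$, which gives $x-Z\ge rx/2$ for $M\ge2(k+2)/r$. Also, there are at most $(k+2)\epsilon^{-\beta}$ extra jobs. If $B_0\le\epsilon x$, then \eqref{work} with $k+2$ in place of $\nu$ would give $r/2<(k+2)(\epsilon+\epsilon^{1-\beta})$, which is false for small $\epsilon$. So $B_0>\epsilon x$ and \eqref{work} holds.

If $\beta=0$, each large job costs at least $(1-o(1))Q(x)$. Job $0$ and the $k$ jobs of $S$ are large, so there is no extra job. Since $\N=\{2\}$ for $k\ge1$, case (a) holds.

Let $\beta>0$. Consider numbers $b,u_j\ge\epsilon$ and $z\ge0$, with some indices $j$ marked active, such that
\begin{equation}\label{feas}
\nu b+\sum_{j\ \mathrm{active}}u_j\wedge b+z\ge r.\tag{A.2}
\end{equation}
We claim that
\begin{equation}\label{var}
(k+1)b^\beta+\sum_ju_j^\beta+Mz\ge g_\nu .\tag{A.3}
\end{equation}
We also claim that equality forces all indices to be active, $z=0$ and $b=u_j=r/n$, where $n-\nu$ is the number of indices and $n$ attains the minimum defining $g_\nu$.

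Dropping the inactive indices and replacing $u_j$ by $u_j\wedge b$ lowers the left side of \eqref{var}, strictly if anything changes. Having done so, put $w=\nu b+\sum_ju_j\ge r-z$. The function $(k+1)b^\beta+\sum_ju_j^\beta$ is strictly concave on the polytope $\{0\le u_j\le b,\ \nu b+\sum_ju_j=w\}$. So it attains its minimum only at vertices, where each $u_j$ equals $0$ or $b$. At a vertex with $n-\nu$ nonzero $u_j$, its value is $(k+1+n-\nu)(w/n)^\beta$. The left side of \eqref{var} is therefore at least
\[
g_\nu(w/r)^\beta+Mz\ge g_\nu+(M-g_\nu/r)z .
\]
Since $M>g_\nu/r$ and $u_j\ge\epsilon$, both claims follow.

Suppose now that, for some $\delta$, no $\gamma$ has the stated property. Then there are outcomes violating both (a) and (b) along a sequence with $\gamma\to0$ and $x\to\infty$. As $\beta>0$, the bound on $\Gamma$ keeps $B_0/x$, the $X_j/x$ and $(Z/x-\rho)^+$ bounded. Pass to a subsequence along which $\nu$, the number of extra jobs and the active indices are constant, and these quantities converge to $b$, $u_j$ and $z$.

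By \eqref{work}, the limit satisfies \eqref{feas}. By regular variation of $Q$, and since the jobs of $S$ exceed $B_0$, the left side of \eqref{var} is at most $g$. Under SRPT with $k\ge1$, comparing the terms of the two minima shows that $g_1>g_2=g$, which excludes $\nu=1$. In all other cases $g_\nu=g$, so equality holds in \eqref{var}.

Under PS and FBPS, and under SRPT with $k=0$, we have $\nu=k+1$. The only minimizer is then $n=k+1$, so there is no extra job and (a) holds. Under SRPT with $\nu=2$, we obtain $n\in\N$, all indices active, $z=0$ and $b=u_j=r/n$. Far along the subsequence, (a) holds if $n=2$ and (b) holds if $n\ge3$. This contradiction proves the lemma.\qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd edition. Springer.
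\item Bazhba, M., Blanchet, J., Rhee, C.-H., and Zwart, B. (2019). Queue length asymptotics for the multiple-server queue with heavy-tailed Weibull service times. \emph{Queueing Systems}, 93. See also arXiv:1710.04013.
\item Denisov, D. and Shneer, V. (2013). Asymptotics for the first passage times of L\'evy processes and random walks. \emph{Journal of Applied Probability}, 50. arXiv:0712.0728.
\item Guillemin, F., Robert, P., and Zwart, B. (2004). Tail asymptotics for processor-sharing queues. \emph{Advances in Applied Probability}, 36.
\item Jelenkovi\'c, P. R., Kang, X., and Tan, J. (2008). Heavy-tailed limits for medium size jobs and comparison scheduling. arXiv:0805.1968.
\item Jelenkovi\'c, P. and Mom\v{c}ilovi\'c, P. (2003). Large deviation analysis of subexponential waiting times in a processor-sharing queue. \emph{Mathematics of Operations Research}, 28:587--608.
\item Kelly, F. P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.
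\item Konheim, A. G. and Weiss, B. (1966). An occupancy discipline and applications. \emph{SIAM Journal on Applied Mathematics}, 14.
\item Li, Z., Harchol-Balter, M., and Scheller-Wolf, A. (2026). SPLIT: SymPathy for Large jobs Improves Tail latency. arXiv:2605.13749.
\item Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I and II. \emph{Theory of Probability and Its Applications}, 14.
\item N\'u\~nez-Queija, R. (2002). Queues with equally heavy sojourn time and service requirement distributions. \emph{Annals of Operations Research}, 113.
\item Nuyens, M., Wierman, A., and Zwart, B. (2008). Preventing large sojourn times using SMART scheduling. \emph{Operations Research}, 56.
\item Schrage, L. E. and Miller, L. W. (1966). The queue M/G/1 with the shortest remaining processing time discipline. \emph{Operations Research}, 14.
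\item Scully, Z., van Kreveld, L., Boxma, O., Dorsman, J.-P., and Wierman, A. (2020). Characterizing policies with optimal response time tails under heavy-tailed job sizes. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 4.
\item Zwart, A. P. and Boxma, O. J. (2000). Sojourn time asymptotics in the M/G/1 processor sharing queue. \emph{Queueing Systems}, 35.
\end{list}

\end{document}
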